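# A Short Proof of Strong Convergence of Two Parallel Hybrid Algorithms for a Finite Family of *G*-Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article gives a short proof of the two strong convergence theorems of Suantai, Kankam, Cholamjiak and Yajai for parallel hybrid algorithms in a Hilbert space endowed with a graph. The only result it quotes is the projection theorem. We assume that the mappings have a common fixed point and do not lengthen edges, and that edges join the iterates to every common fixed point and to their strong limit, if it exists. Convexity of the edge set, preservation of edges and the structural assumptions on the fixed point sets are not needed. The conditions on the weights reduce to $\sum_n(\alpha_n^i)^2=\infty$ for each mapping, and an example shows that the exponent 2 cannot be lowered.

**Keywords:** parallel hybrid method; metric projection; $G$-nonexpansive mapping; strong convergence

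**MSC:** 47H09; 47H10; 47J25

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subseteq H$ be nonempty, closed and convex. Consider a directed graph $G$ with vertex set $C$ whose edge set $E(G)\subseteq C\times C$ contains the diagonal $\Delta$. A mapping $\Theta:C\to C$ is called *$G$-nonexpansive* if it sends edges to edges and

$$\|\Theta s-\Theta t\|\le\|s-t\|\quad\text{for all }(s,t)\in E(G).$$

Its fixed point set is written $F(\Theta)$. A sequence $\{s_n\}$ *dominates* a point $p$ if $(s_n,p)\in E(G)$ for all $n$. See [1,2] for fixed point theory in this setting. Whenever a set $K$ has exactly one point nearest to $x$, we denote that point by $P_K(x)$.

In 2003, Nakajo and Takahashi [3] proved that the following method converges strongly to $P_{F(\Theta)}(s_1)$ when $\Theta$ is nonexpansive and has a fixed point.

---

**Algorithm 1:** Take $s_1\in C$ and $\{\alpha_n\}\subset[a,1]$, where $a>0$.

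(STEP 1) Put $t_n=(1-\alpha_n)s_n+\alpha_n\Theta s_n$.

(STEP 2) Form $C_n=\{v\in C:\|t_n-v\|\le\|s_n-v\|\}$ and $Q_n=\{v\in C:\langle s_1-s_n,s_n-v\rangle\ge0\}$.

(STEP 3) Put $s_{n+1}=P_{C_n\cap Q_n}(s_1)$, increase $n$ by one and return to (STEP 1).

---

In 2008, Su and Qin [4] (see also [5]) made the sets nested and showed directly that the iterates form a Cauchy sequence. The shortest argument of this kind that we know is due to Bauschke, Chen and Wang [6]. It concerns a different iteration, in which every half-space $C_n$ is retained. It takes as hypotheses that the target set is closed and convex and contains the strong limits of approximate solutions. Anh and Chung [7] treated $N$ mappings in parallel by selecting the trial point farthest from $s_n$. Anh and Hieu [8] combined that rule with nested sets for closed quasi-$\phi$-nonexpansive mappings.

In 2022, Suantai et al. [9] proposed two parallel methods, Algorithms 2 and 3 below, for $G$-nonexpansive mappings $\Theta_1,\dots,\Theta_N$. Put $F=\bigcap_{i=1}^NF(\Theta_i)$. Their Theorems 1 and 2 state that $s_n\to P_F(s_1)$ under these hypotheses:

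- $F$ is nonempty and closed, and $E(G)$ is convex and contains each $F(\Theta_i)\times F(\Theta_i)$;
- $\{s_n\}$ dominates each point of $F$, and $(s_{n_k},w)\in E(G)$ whenever a subsequence $\{s_{n_k}\}$ converges weakly to $w$;
- for $i=1,\dots,N$, $\liminf_n\alpha_n^i(1-\alpha_n^i)>0$ in the first method and $\liminf_n\alpha_n^0\alpha_n^i>0$ in the second.

We know of no proof of these theorems other than the one in [9]. It has five steps and imports a structure theorem for fixed point sets [2], a lemma on the sets $C_n$ [10] and a demiclosedness lemma [11]. For the second method it also imports a norm identity for convex combinations [12].

In this work, we prove both theorems without those four results and under weaker hypotheses. Two observations shorten the argument. First, the inequality defining $Q_n$ alone gives boundedness, convergence and the nearest point property, so $F$ need not be shown to be closed or convex. Second, the edges to the limit $w$ give $\Theta_is_n\to\Theta_iw$ before anything is known about the residuals $\Theta_is_n-s_n$. No closedness or demiclosedness principle is then needed, and it only remains to exclude a nonzero limit of the residuals. Thus the two properties assumed in [6] require no separate lemmas here.

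The gain lies in the steps removed, and the individual estimates have earlier sources. The Cauchy estimate is that of [4–6,8], and the final passage to the limit corresponds to the last step in [9]. The bound on a residual by the step length goes back to [3] (see also [13]). Square summability of the steps is familiar from Haugazeau-type methods [14]. The use of edges to the limit in place of continuity follows Jachymski [1]. The weighted inequality in Theorem 2 is the standard device for finding the fixed points of a convex combination [15, Chapter 4].

## 2. Main Results

We use only the projection theorem [15, Theorem 3.16]: if $K\subseteq H$ is nonempty, closed and convex and $x\in H$, then $P_K(x)$ exists, and it is the unique $z\in K$ such that

$$\langle x-z,z-v\rangle\ge0\quad\text{for all }v\in K.\tag{1}$$

Throughout, $H$, $C$ and $G$ are as in the first paragraph of Section 1, and $\Theta_1,\dots,\Theta_N$ map $C$ into $C$. We impose five conditions.

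- **(A1)** $\|\Theta_is-\Theta_it\|\le\|s-t\|$ for all $(s,t)\in E(G)$ and all $i$.
- **(A2)** $F=\bigcap_{i=1}^NF(\Theta_i)\ne\emptyset$.
- **(A3)** $(s_n,p)\in E(G)$ for every $p\in F$ and every iterate $s_n$ that the algorithm produces.
- **(A4)** If $s_n\to w$ strongly, then $(s_n,w)\in E(G)$ for all large $n$.
- **(A5)** $\sum_{n=1}^\infty(\alpha_n^i)^2=\infty$ for $i=1,\dots,N$.

The hypotheses of [9] imply all five. Conditions (A1)–(A3) are among them, and (A4) follows by applying their subsequence condition to the whole sequence. Each of their weight conditions gives $\liminf_n\alpha_n^i>0$, hence (A5). Therefore Theorems 1 and 2 below contain Theorems 1 and 2 of [9].

---

**Algorithm 2** ([9, Algorithm 6])**:** Take $s_1\in C$, $Q_0=C$ and weights $\alpha_n^i\in[0,1]$.

(STEP 1) Put $t_n^i=(1-\alpha_n^i)s_n+\alpha_n^i\Theta_is_n$ for $i=1,\dots,N$.

(STEP 2) Among $t_n^1,\dots,t_n^N$, select a point $t_n$ farthest from $s_n$.

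(STEP 3) Form
$$C_n=\{v\in C:\|t_n-v\|^2\le\|s_n-v\|^2\},\qquad Q_n=\{v\in Q_{n-1}:\langle s_1-s_n,s_n-v\rangle\ge0\}.$$

(STEP 4) Put $s_{n+1}=P_{C_n\cap Q_n}(s_1)$, increase $n$ by one and return to (STEP 1).

---

**Theorem 1.** *Under conditions (A1)–(A5), Algorithm 2 is well defined, $F$ has a unique point $P_F(s_1)$ nearest to $s_1$, and $s_n\to P_F(s_1)$ strongly.*

**Proof.** We establish three claims.

**Claim 1:** *Each $s_n$ is defined, and $F\cup\{s_n\}\subseteq Q_n$.* This holds for $n=1$ because $Q_1=C$. Suppose that it holds for $n$, and let $p\in F$. By (A1) and (A3),

$$\|\Theta_is_n-p\|\le\|s_n-p\|,\qquad i=1,\dots,N.\tag{2}$$

Since $t_n$ is a convex combination of $s_n,\Theta_1s_n,\dots,\Theta_Ns_n$, we get $\|t_n-p\|\le\|s_n-p\|$. Thus $C_n\cap Q_n$ contains the nonempty set $F$. It is closed and convex, being cut out of $C$ by inequalities that are affine in $v$. Hence $s_{n+1}$ exists, and (1) gives

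$$F\cup\{s_{n+1}\}\subseteq C_n\cap Q_n\subseteq Q_{n+1}.$$

**Claim 2:** *$\{s_n\}$ converges strongly to some $w\in C$.* Put $r_n=\|s_n-s_1\|^2$. Expanding $\|(v-s_n)+(s_n-s_1)\|^2$ turns the inequality defining $Q_n$ into

$$\|v-s_n\|^2\le\|v-s_1\|^2-r_n\qquad(v\in Q_n).\tag{3}$$

Taking $v\in F$ shows that $\{r_n\}$ is bounded. Taking $v=s_m\in Q_m\subseteq Q_n$ gives

$$\|s_m-s_n\|^2\le r_m-r_n\qquad(m\ge n).\tag{4}$$

So $\{r_n\}$ is nondecreasing and converges, and $\{s_n\}$ is a Cauchy sequence in the closed set $C$.

**Claim 3:** *$w=P_F(s_1)$.* By (A1) and (A4), $\Theta_is_n\to\Theta_iw$, so

$$\|\Theta_is_n-s_n\|\to\|\Theta_iw-w\|.\tag{5}$$

Since $s_{n+1}\in C_n$,

$$\|t_n-s_n\|\le\|t_n-s_{n+1}\|+\|s_{n+1}-s_n\|\le2\|s_{n+1}-s_n\|,\tag{6}$$

and the right side is square summable by (4) with $m=n+1$. The choice of $t_n$ gives

$$\alpha_n^i\|\Theta_is_n-s_n\|=\|t_n^i-s_n\|\le\|t_n-s_n\|.\tag{7}$$

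A positive limit in (5) would therefore make $\{\alpha_n^i\}$ square summable, contrary to (A5). Hence $w\in F$. Finally, letting $n\to\infty$ in (3) with $v=p\in F$ gives $\|p-w\|^2\le\|p-s_1\|^2-\|w-s_1\|^2$. Every other point of $F$ is thus strictly farther from $s_1$ than $w$ is. □

For the complete graph $E(G)=C\times C$, conditions (A3) and (A4) are automatic, which gives the next result.

**Corollary 1.** *If $\Theta_1,\dots,\Theta_N$ are nonexpansive and (A2) and (A5) hold, then the iterates of Algorithm 2 converge strongly to $P_F(s_1)$.*

The second method replaces the farthest point by an average.

---

**Algorithm 3** ([9, Algorithm 7])**:** Take $s_1\in C$, $Q_0=C$ and weights $\alpha_n^0,\dots,\alpha_n^N\in[0,1]$ with sum 1.

(STEP 1) Put $t_n=\alpha_n^0s_n+\sum_{i=1}^N\alpha_n^i\Theta_is_n$.

(STEP 2) Form $C_n$ and $Q_n$ as in Algorithm 2.

(STEP 3) Put $s_{n+1}=P_{C_n\cap Q_n}(s_1)$, increase $n$ by one and return to (STEP 1).

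---

**Theorem 2.** *Under conditions (A1)–(A5), Algorithm 3 is well defined, $F$ has a unique point $P_F(s_1)$ nearest to $s_1$, and $s_n\to P_F(s_1)$ strongly.*

**Proof.** The point $t_n$ is again a convex combination of $s_n,\Theta_1s_n,\dots,\Theta_Ns_n$, so only (7) has to be replaced in the preceding proof. Fix $p\in F$. Squaring (2) and expanding gives

$$\|\Theta_is_n-s_n\|^2\le2\langle\Theta_is_n-s_n,p-s_n\rangle.$$

Multiply by $\alpha_n^i$ and sum over $i$. Since $\|p-s_n\|\le\|p-s_1\|$ by (3), we obtain

$$\sum_{i=1}^N\alpha_n^i\|\Theta_is_n-s_n\|^2\le2\langle t_n-s_n,p-s_n\rangle\le2\|p-s_1\|\,\|t_n-s_n\|.\tag{8}$$

The right side is square summable by (4) and (6). A positive limit in (5) again contradicts (A5), so $w\in F$, and (3) gives $w=P_F(s_1)$ as before. □

**Corollary 2.** *If $\Theta_1,\dots,\Theta_N$ are nonexpansive and (A2) and (A5) hold, then the iterates of Algorithm 3 converge strongly to $P_F(s_1)$.*

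**Remark 1.** Two points in [9] admit a second reading, and the proofs cover both.

(a) The subsequence condition might be read as giving $(s_n,w)\in E(G)$ only for infinitely many $n$. Then (5) holds along those indices. Since $\liminf_n\alpha_n^i>0$ in [9], (7) or (8) gives $\|\Theta_is_n-s_n\|\to0$, and $w\in F$ still follows.

(b) In Algorithm 7 of [9], the definition of $C_n$ is printed with "$v\in C_n$", which we have read as "$v\in C$". If "$v\in C_{n-1}$" with $C_0=C$ is intended, add $F\subseteq C_{n-1}$ to the induction hypothesis of Claim 1. The rest of the proof is unchanged.

**Remark 2.** Claim 1 also repairs two steps of the proof in [9]. There, $F\subseteq Q_n$ is used without proof, and the Cauchy estimate is derived from $s_m\in C_m\subseteq C_n$. That relation can fail, since $s_m\notin C_m$ whenever $t_m\ne s_m$. The relation needed is $s_m\in Q_m\subseteq Q_n$.

## 3. Numerical Examples

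The iterates in this section are computed exactly. The examples test the hypotheses and play no part in the proofs above.

**Example 1.** Let $H=C=\mathbb R$, $N=1$, $A=\{-1\}\cup[0,\infty)$ and $E(G)=\Delta\cup(A\times A)$. Define $\Theta_1s=s/2$ for $s\ge0$ and $\Theta_1s=-1$ for $s<0$. This mapping sends $A$ into $A$ and is nonexpansive on $A$, so it is $G$-nonexpansive. Here $F=\{-1,0\}$.

Take $s_1=1$ and $\alpha_n^1=1$. By induction, both algorithms give $C_n=(-\infty,3s_n/4]\subseteq Q_n$, and

$$s_n=(3/4)^{n-1}\to0=P_F(1).$$

Conditions (A1)–(A5) hold, although $\Theta_1$ is discontinuous, neither $F$ nor $E(G)$ is convex, and both weight conditions of [9] fail.

Now remove $0$ from $A$ and redefine $\Theta_10=-1$. The mapping remains $G$-nonexpansive and the iterates are unchanged, but $F=\{-1\}$. Every condition except (A4) holds, and the limit is not a fixed point. Thus (A4) cannot be omitted.

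The next example shows that the exponent in (A5) cannot be lowered, even for nonexpansive mappings. In particular, $\sum_n\alpha_n^i=\infty$ is not sufficient.

**Example 2.** Let $H=C=\mathbb R^2$, with standard basis $e_1,e_2$ and the complete graph. Define

$$\Theta_1(x,y)=(1,y),\qquad\Theta_2(x,y)=(x,1).$$

Then $F=\{(1,1)\}$ and (A1)–(A4) hold. We prescribe a zigzag path and then choose weights that produce it.

*The path.* For $n\ge2$, put $\varepsilon_n=c/(\sqrt n\log n)$, with $c$ chosen so that $\varepsilon_2=\pi/4$. Set

$$\theta_n=\frac\pi4-(-1)^n\varepsilon_n,\qquad\delta_n=\varepsilon_n+\varepsilon_{n+1}<\frac\pi2,\qquad\rho_{n+1}=\frac{\rho_n}{\cos\delta_n}.$$

Since $\sum\delta_n^2<\infty$, we can choose $\rho_2>0$ so that $\rho_n$ increases to $1/2$. Let $u_1=0$ and $u_n=\rho_n(\cos\theta_n,\sin\theta_n)$ for $n\ge2$.

*The weights.* Let $j=j(n)$ equal $1$ for odd $n$ and $2$ for even $n$. Put $a_n=\langle u_n,e_j\rangle$ and $b_n=\langle u_{n+1},e_j\rangle$. Then $a_1=0$, $b_1=\rho_2$ and, for $n\ge2$,

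$$a_n=\rho_n\cos\Big(\frac\pi4+\varepsilon_n\Big),\qquad b_n=\rho_{n+1}\cos\Big(\frac\pi4-\varepsilon_{n+1}\Big).$$

Thus $0\le a_n<b_n\le1/2$ for all $n$, and for $n\ge2$,

$$b_n-a_n\ge\rho_2\Big(\cos\frac\pi4-\cos\Big(\frac\pi4+\varepsilon_n\Big)\Big)\ge\frac{\rho_2\varepsilon_n}{\sqrt2}.$$

Define

$$\alpha_n^j=\frac{2(b_n-a_n)}{1-a_n}\in(0,1],\qquad\alpha_n^{3-j}=0,\qquad\alpha_n^0=1-\alpha_n^j.$$

Then $\alpha_n^{j(n)}\ge\rho_2\varepsilon_n$ for $n\ge2$, so

$$\sum_n(\alpha_n^i)^q=\infty\qquad\text{for }i=1,2\text{ and every }q\in(0,2).$$

*The iterates.* Start either algorithm at $s_1=0$, and suppose that $s_k=u_k$ for $k\le n$. Then $t_n=u_n+2(b_n-a_n)e_j$, and

$$C_n=\{v:\langle v,e_j\rangle\ge b_n\},\qquad Q_n=\{v:\langle v,u_k\rangle\ge\|u_k\|^2\text{ for all }k\le n\}.$$

For $2\le k\le n$ we have $|\theta_{n+1}-\theta_k|\le\delta_k$. Hence

$$\langle u_{n+1},u_k\rangle\ge\rho_{k+1}\rho_k\cos\delta_k=\|u_k\|^2,$$

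with equality when $k=n$. It follows that $u_{n+1}\in C_n\cap Q_n$, and that every $v\in C_n\cap Q_n$ satisfies

$$\langle v-u_{n+1},u_n\rangle\ge0,\qquad\langle v-u_{n+1},e_j\rangle\ge0.$$

By the choice of angles, $u_{n+1}$ is a nonnegative combination of $u_n$ and $e_j$. Therefore $\langle v-u_{n+1},u_{n+1}\rangle\ge0$, and (1) gives $s_{n+1}=u_{n+1}$.

Consequently $\|s_n\|\le1/2$ for all $n$, and $\{s_n\}$ does not converge to $(1,1)$.

## 4. Conclusions

Both convergence theorems of [9] follow from the projection theorem, inequality (3) and one estimate on the residuals. The graph is used only twice: to compare an iterate with a common fixed point, and to compare it with the limit. Under conditions (A1)–(A4), both parallel algorithms converge strongly to $P_F(s_1)$ whenever $\sum_n(\alpha_n^i)^2=\infty$ for $i=1,\dots,N$. No smaller positive exponent suffices in general, even for two projections in the plane.
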